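# Index Assignment for Maximum Entropy Scalar Quantizers Beyond One PSK Symbol: NP-Hardness and a Fixed-SNR Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of assigning the $N$ levels of a maximum entropy scalar quantizer to $N$ signals on the AWGN channel with the least channel mean-squared distortion, under hard-decision ML or MMSE decoding. For one $M$-PSK symbol, Yao and Mow showed that it suffices to sort the levels and apply the zigzag mapping. We prove that for two PSK symbols, and for one square QAM symbol, the problem is strongly NP-hard at high SNR when the constellation grows with $N$. For $M$-PSK blocks of growing length, it is strongly NP-hard for every fixed $M\ge2$ and every fixed SNR. This includes the classical problem on the binary symmetric channel, for each crossover probability in $(0,1/2)$. For fixed $M$, SNR and $\varepsilon>0$, we also give a list of assignments, of bounded size and independent of the quantizer, that always contains a $(1+\varepsilon)$-optimal one. The fixed-channel problem therefore has an approximation scheme using $O(N\log N)$ arithmetic operations, but no fully polynomial one unless P = NP.

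## I. Introduction

An index assignment (IA) decides which channel signal represents each quantization level. A good assignment limits the damage caused by channel errors at no cost in rate or delay. Few cases have been solved exactly. On the binary symmetric channel (BSC), the natural binary code (NBC) minimizes the channel mean-squared distortion (MSD) when the levels are equiprobable and equally spaced [2], [3]. More generally, an equiprobable codebook is optimally labeled if it is an affine function of its bit labels [4]. For absolute error with only single bit errors counted, the NBC is optimal for arbitrary equiprobable levels [5].

Yao and Mow [1] solved a nonbinary case with no assumption on the spacing. Using a convolution-rearrangement inequality on the cycle, first proved by Pruss [6], they showed that the zigzag mapping onto one $M$-PSK symbol is optimal for every maximum entropy scalar quantizer and every signal-to-noise ratio (SNR). For $M^L$ levels sent by $L$ symbols, the work surveyed in [1] provides only a near-optimal construction at high SNR. This raises the question of whether optimal assignments can also be found efficiently for several symbols, or for QAM.

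IA is often called NP-hard on the ground that it is a quadratic assignment problem; see, e.g., [7]–[9]. That observation does not answer the question, since the case solved in [1] is also a quadratic assignment problem. The closest hardness results known to us are for the minimum 2-sum problem [10], where an arbitrary graph is part of the input, and for turbine balancing [11], which corresponds to the *worst* assignment on one PSK symbol in the low-SNR limit. In our setting the channel is prescribed, and the input is only a list of numbers. We know of no earlier hardness proof for it.

We prove three results for maximum entropy scalar quantizers on the additive white Gaussian noise (AWGN) channel. Each holds under both decoders of [1].

1. For every fixed $M\ge2$ and every fixed SNR, optimal IA onto $M$-PSK blocks of growing length is strongly NP-hard (Theorem 1). The case $M=2$ is the BSC.
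2. For growing constellations at high SNR, it is strongly NP-hard already for two PSK symbols, and for one square QAM symbol (Theorem 2).
3. For fixed $M$ and SNR, the optimum for blocks can be approximated within any fixed factor $1+\varepsilon$ in $O(N\log N)$ arithmetic operations (Theorem 3).

The second result also concerns rearrangement inequalities. It is known that no fixed ordering of the planar lattice minimizes the Dirichlet energy for all lists of values [12]. We show that on square grids and tori no polynomial-time rule does so, even if it may depend on the values, unless P = NP.

Both hardness proofs start from a codebook that meets the eigenvalue bound of [4], [7] and has ties or near ties. We raise some of its levels slightly. The spectral gap then forces a good assignment to keep the relevant levels in place, up to symmetry and exchanges among tied positions, and these exchanges encode a hard problem. The approximation scheme adapts the regularity and Gaussian comparison method that Ghazi, Kamath and Sudan [13] used for non-interactive simulation.

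Section II sets up the problem. Sections III, IV and V prove the three theorems in order. A combinatorial lemma needed in Section IV is proved in the Appendix.

## II. Problem Formulation

A maximum entropy scalar quantizer has equiprobable levels $q_0<\dots<q_{N-1}$. Any list of distinct reals can occur, for example with a source uniform on equal short intervals centered at the levels. Let $\Omega$ be a set of $N$ signals. We identify an IA with a function $f:\Omega\to\mathbb R$ that takes each level once.

Let $X$ be uniform on $\Omega$, and let $Y$ be the maximum-likelihood (ML) decision after transmission over the AWGN channel. Under ML decoding and minimum mean-square-error (MMSE) decoding, respectively, the channel MSD is
$$
D(f)=\mathbb E\,(f(X)-f(Y))^2,\qquad D(f)=\mathbb E\,\big(f(X)-\mathbb E[f(X)\mid Y]\big)^2 .
$$
Its minimum over all IAs is $D^*$. We call a task NP-hard if a polynomial-time algorithm for it implies P = NP. It is strongly NP-hard if this remains true for integer levels of size $N^{O(1)}$.

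We write $\langle f,g\rangle=\sum_xf(x)g(x)$, $\|f\|^2=\langle f,f\rangle$, and $\bar f$ for the mean of $f$. Let $\mathbb H=\mathbb Z+\frac12$.

For blocks of $L$ symbols of $M$-PSK, $\Omega=\mathbb Z_M^L$. Let $P$ be the symmetric circulant transition matrix of one symbol at a positive finite SNR. Put $(K,c_0)=(P,2)$ for ML decoding and $(K,c_0)=(P^2,1)$ for MMSE decoding. Let $k(d)=K_{0,d}$ and $T=K^{\otimes L}$. As in [1],
$$
D(f)=\frac{c_0}{N}\langle f,(I-T)f\rangle. \tag{1}
$$

**Lemma 1.** *We have $k(0)>k(1)>0$. The eigenvalue $\rho$ of $K$ at the frequencies $\pm1$ lies in $(0,1)$. At every other nonzero frequency the eigenvalue has modulus less than $\rho$.*

*Proof.* The density of the phase error is a strictly increasing function of its cosine. Hence $p(d)=P_{0,d}$ is positive and strictly decreasing in the cyclic distance from $d$ to $0$.

Consider the matrix with entries $p(x-y)-p(x+y)$, indexed by $x,y\in\mathbb H\cap(0,M/2)$. Its entries are positive, since $|x-y|<\min(x+y,M-x-y)$. For $1\le j\le M/2$, the vectors $\sin(2\pi jx/M)$ are orthogonal eigenvectors of this matrix, with the eigenvalues of $P$ at frequency $j$. The first vector is positive, so its eigenvalue is positive and strictly dominant by Perron's theorem. It is less than $1$ because $P$ is positive and stochastic.

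For $P^2$ the eigenvalues are squared, and $k(0)>k(1)$ by the Cauchy–Schwarz inequality. ∎

Let $V$ be the span of the constants and the functions $\cos(2\pi x_\ell/M)$ and $\sin(2\pi x_\ell/M)$, $1\le\ell\le L$. Define
$$
Q(f)=\rho\|f\|^2+(1-\rho)N\bar f^{\,2}-\langle f,Tf\rangle. \tag{2}
$$
Then $ND(f)/c_0=(1-\rho)\|f-\bar f\|^2+Q(f)$, and the first term does not depend on the IA. So we must minimize $Q$. The eigenvalues of $T$ are products of those of $K$. By Lemma 1, $Q$ vanishes on $V$ and
$$
\kappa\,\operatorname{dist}(f,V)^2\le Q(f)\le2\|f\|^2, \tag{3}
$$
where $\kappa>0$ does not depend on $L$. In particular, $\sqrt Q$ is a seminorm.

For example, the levels $0,2,3,4,5,6,7,9$ on the BSC have the optimal assignment $4x_1+3x_2+2x_3\in V$. Their NBC assignment is not in $V$, so it is strictly worse at every crossover probability in $(0,1/2)$.

Our constructions use real levels with repetitions, whose copies we regard as distinguishable. The next lemma converts them to distinct integers.

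**Lemma 2.** *Let $Q$ be a quadratic form that vanishes on constants and satisfies $0\le Q(f)\le8\|f\|^2$. Suppose that the levels have size $N^{O(1)}$ and are computable to any inverse-polynomial accuracy in polynomial time. Let $\beta\ge N^{-O(1)}$. One can compute in polynomial time distinct integer levels in $[0,N^{O(1)}]$ such that any assignment within $1$ of $\min Q$ for the new levels is within $\beta$ of $\min Q$ for the old levels.*

*Proof.* Let $B$ bound the old levels in modulus. Replace $q_i$ by an integer $q_i'\equiv i\pmod N$ with $|q_i'-Sq_i|\le N$. Corresponding assignments satisfy
$$
|S^{-2}Q(f')-Q(f)|\le8N(2BN/S+N^2/S^2).
$$
Choose the integer $S=N^{O(1)}$ so that this bound and $S^{-2}$ are at most $\beta/4$. Then add a constant to make the levels nonnegative. ∎

## III. Hardness for Blocks of $M$-PSK Symbols at Every Fixed SNR

In this section $M$ and the SNR are fixed, and implied constants may depend on them. A *symmetry* of $\mathbb Z_M^L$ permutes the coordinates and rotates or reflects each of them. Symmetries preserve $Q$ and the Hamming distance $d_H$.

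Let $w_1,\dots,w_L$ be positive integers with sum $W$. Put $\zeta=e^{2\pi\sqrt{-1}/M}$ and
$$
e(x)=|\zeta^x-1|^2/|\zeta-1|^2 .
$$
Thus $e(0)=0$, $e(\pm1)=1$, and $e\ge1$ elsewhere.

For $M\ge3$, a constant plus a sinusoid of frequency one is determined by its values at any three letters. So there is an integer $C_M\ge2$ such that, if three of its values have modulus at most $W$, all have modulus at most $C_MW$. Put $C_2=2$ and $\Lambda=C_MW+1$, and define
$$
F(x)=\sum_{\ell=1}^L\Big[w_\ell\,e(x_\ell)+\Lambda\big(e(x_\ell)+e(x_\ell-1)-1\big)\Big]. \tag{4}
$$
Then $F\in V$. On $\{0,1\}^L$ it equals the *weight* $\sum_\ell w_\ell x_\ell\le W$, and elsewhere it is at least $\Lambda$.

**Lemma 3.** *Let $M\ne4$. Suppose that $g\in V$ has the same values as $F$, with multiplicities. After a symmetry, $g=F$ on $\{0,1\}^L$ and $g>W$ elsewhere.*

*Proof.* Since $\min g=0$, we can write $g=\sum_\ell\psi_\ell(x_\ell)$, where each $\psi_\ell$ is a constant plus a sinusoid and has minimum $0$. Every value of $\psi_\ell$ is a value of $g$. Each $\psi_\ell$ vanishes only once, because $F$ does.

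Let $B_\ell=\{\psi_\ell\le W\}$. No value of $g$ lies in $(W,2W]$. Adding one coordinate at a time therefore shows that $\{g\le W\}=\prod_\ell B_\ell$. Hence $\prod_\ell|B_\ell|=2^L$.

Suppose that $|B_\ell|\ge3$. Then $\psi_\ell<\Lambda$ everywhere, so $B_\ell=\mathbb Z_M$ and $\psi_\ell$ is integer-valued. Now $M$ divides $2^L$ and is neither $2$ nor $4$, so $8\mid M$. The difference $d(x)=\psi_\ell(x+1)-\psi_\ell(x)$ is a nonzero integer-valued sinusoid. This contradicts the identity
$$
d(x+M/8)+d(x-M/8)=\sqrt2\,d(x).
$$

Thus $|B_\ell|=2$ for all $\ell$. A sublevel set of a sinusoid is an arc. After a symmetry, therefore, $B_\ell=\{0,1\}$, $\psi_\ell(0)=0$ and $\psi_\ell(1)=w_\ell'>0$. It follows that
$$
\prod_\ell(1+t^{w'_\ell})=\prod_\ell(1+t^{w_\ell}).
$$
On each side the least positive exponent is the least weight. Cancelling that factor and repeating shows that $w'$ is a permutation of $w$. ∎

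Next we choose weights whose ties represent the vertices of a graph.

**Lemma 4.** *Let $G\ne K_4$ be a connected cubic graph on $s$ vertices. Let $r$ be an integer with $2^r\ge3s/2$, and put $L=6+13\cdot2^{12}r$. In time $2^{O(L)}$ one can construct weights with $W\le82\cdot2^L$, and words $z_v^+,z_v^-\in\{0,1\}^L$ for each vertex $v$, with the following properties.*

- *(a) The words $z_v^+$ and $z_v^-$ have the same weight, and no other binary word has this weight.*
- *(b) If $uv$ is an edge, $d_H(z_u^\sigma,z_v^\tau)$ is $4r+4$ for $\sigma=\tau$ and $4r+2$ for $\sigma\ne\tau$.*
- *(c) If $u\ne v$ are not adjacent, $d_H(z_u^\sigma,z_v^\tau)\ge5r$.*

*Proof.* Divide the first six coordinates into three pairs, with weights $(1,26)$, $(3,24)$ and $(9,18)$. A word with pairs $(\alpha_j,\beta_j)$ has weight
$$
27\sum_j\beta_j+\sum_j(\alpha_j-\beta_j)3^{j-1}.
$$
Let $y_j^\pm$ have $10$ in pair $j$, $11$ in pair $j\pm1$ (mod 3), and $00$ in the remaining pair. By uniqueness of balanced ternary expansions, $y_j^+$ and $y_j^-$ are the only six-bit words of weight $27+3^{j-1}$. For $i\ne j$, the distance $d_H(y_i^\sigma,y_j^\tau)$ is $4$ if $\sigma=\tau$ and $2$ otherwise.

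Color the edges of $G$ greedily with 13 colors so that edges which meet, or are joined by an edge, get different colors. Give each edge $\epsilon$ a word $b(\epsilon)$ of length $r$ over an alphabet of size $2^{12}$, so that any two of these words agree in at most $r/6$ places. A greedy choice works, because each chosen word excludes at most $2^r\cdot2^{10r}$ of the $2^{12r}$ words.

Index the last $L-6$ coordinates by triples (color, position, letter). Let $a_v$ be the indicator of the set
$$
\{(\text{color}(\epsilon),\,i,\,b(\epsilon)_i):\ \epsilon\ni v,\ 1\le i\le r\}.
$$
Each such set has $3r$ elements. The sets of adjacent vertices share exactly $r$ elements, and those of nonadjacent vertices share at most $3\cdot r/6$. So $d_H(a_u,a_v)$ is $4r$ in the first case and at least $5r$ in the second.

Give these coordinates the weights $82\cdot2^j$, $j=0,1,\dots,L-7$. The first six weights sum to $81$, so the weight of a binary word determines its last $L-6$ bits. Finally, compute a proper 3-coloring $\chi$ of $G$ by Brooks' theorem [14], and put $z_v^\pm=(y^\pm_{\chi(v)},a_v)$. ∎

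**Theorem 1.** *Fix $M\ge2$, a positive finite SNR, and either decoder. There is a constant $C$ for which the following task is NP-hard: given $N=M^L$ distinct integer levels in $[0,N^C]$, find an IA onto $L$ symbols of $M$-PSK with $D\le(1+N^{-C})D^*$. In particular, optimal IA is strongly NP-hard on the BSC for each fixed crossover probability in $(0,1/2)$.*

*Proof.* One QPSK symbol is equivalent to two independent uses of a BSC, and the length in Lemma 4 is even. So the case $M=4$ follows from the case $M=2$, and we assume $M\ne4$.

We reduce from maximum cut in cubic graphs [15]. We may assume that $G$ is connected and is not $K_4$. Let $\theta=k(1)/k(0)\in(0,1)$. Choose $r=O(\log s)$ so that
$$
2^r\ge3s/2,\qquad s^2\theta^r\le(\theta^2-\theta^4)/2. \tag{5}
$$
Apply Lemma 4. Then $N=s^{O(1)}$.

Take as levels the $N$ values of (4), except that for each vertex $v$ one of the two copies of $F(z_v^\pm)$ is raised by a number $\delta>0$. Every IA has the form $g+\delta h$. Here $g$ is a rearrangement of $F$, and $h$ is the indicator of the $s$ positions of the raised levels.

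Suppose that $g\notin V$, and let $\Pi$ be the orthogonal projection onto $V$. Each entry of $N\Pi$ is a sum of at most $2L+1$ powers of $\zeta$. Also $e(x)=|1+\zeta+\dots+\zeta^{x-1}|^2$ lies in $\mathbb Z[\zeta]$. Thus the entries of $N(g-\Pi g)$ are algebraic integers of degree at most $M$, all of whose conjugates have modulus $N^{O(1)}$. A nonzero entry has field norm of modulus at least $1$, so its own modulus is at least $N^{-O(1)}$. By (3), $Q(g)\ge\Gamma:=N^{-C_1}$ for a constant $C_1$.

Choose $\delta$ to be an inverse power of $N$ with $\delta\sqrt{2s}\le\sqrt\Gamma/4$. Since $Q(h)\le2s$, the triangle inequality gives $Q(g+\delta h)\ge9\Gamma/16$ if $g\notin V$. If $g\in V$, then
$$
Q(g+\delta h)=\delta^2Q(h)\le\Gamma/16.
$$
Every IA within $\Gamma/4$ of $\min Q$ therefore has $g\in V$.

By Lemmas 3 and 4(a), after a symmetry such an IA places the raised level of $v$ at $z_v^{\sigma_v}$ for some sign $\sigma_v$. Conversely, every sign vector $\sigma$ occurs with $g=F$. On binary words, $T_{x,y}=k(0)^L\theta^{d_H(x,y)}$. Equation (2) and Lemma 4(b),(c) now give
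$$
Q(h)=A-2k(0)^L\Big(\theta^{4r}(\theta^2-\theta^4)\operatorname{cut}(\sigma)+R(\sigma)\Big).
$$
Here $A$ does not depend on $\sigma$, and the nonadjacent pairs contribute $0\le R(\sigma)\le s^2\theta^{5r}$. By (5), an IA whose cut is not maximum exceeds $\min Q$ by at least
$$
\delta^2k(0)^L\theta^{4r}(\theta^2-\theta^4)\ge N^{-O(1)}.
$$

Hence there is $\beta\ge N^{-O(1)}$ such that every IA within $\beta$ of $\min Q$ reveals the size of a maximum cut. This size is the number of edges whose two raised levels lie at Hamming distance $4r+2$.

Now apply Lemma 2. For the resulting integer levels, $ND^*\le N^{O(1)}$. So for large $C$, the bound $D\le(1+N^{-C})D^*$ implies $Q\le\min Q+1$. ∎

## IV. Hardness for Two PSK Symbols and for QAM at High SNR

The preceding proof uses many coordinates. We now allow only two and let the constellation grow. The nearest-neighbor graph of square QAM is the grid on
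$$
\Omega=\{\tfrac12,\tfrac32,\dots,m-\tfrac12\}^2.
$$
For two symbols of $2m$-PSK it is the torus on
$$
\Omega=\{\pm\tfrac12,\dots,\pm(m-\tfrac12)\}^2,
$$
with coordinates taken modulo $2m$. In either case let $\mathcal L$ be the graph Laplacian. The Dirichlet energy is
$$
\mathcal E(f)=\langle f,\mathcal Lf\rangle=\sum_{\text{edges }zz'}(f(z)-f(z'))^2 .
$$

Let $p_e$ be the probability that a given real component of the noise exceeds half the minimum distance. By log-concavity of the Gaussian tail, it exceeds the full minimum distance with probability at most $2p_e^2$. So an error of two or more steps in one coordinate has probability $O(p_e^2)$. For PSK this uses $\sin(3\pi/M)\ge2\sin(\pi/M)$, which holds for $M\ge6$. The transition matrix on $\Omega$ is therefore $I-p_e\mathcal L+O(p_e^2)$ entrywise.

For levels in $[0,B]$, the ML and MMSE distortions differ by
$$
\mathbb E\,(f(Y)-\mathbb E[f(X)\mid Y])^2=O(N^2B^2p_e^2).
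$$
Thus, for both decoders,
$$
ND(f)=2p_e\,\mathcal E(f)+O(N^3B^2p_e^2). \tag{6}
$$

The ties we use are those of the form
$$
F_0(x,y)=9x^2+y^2
$$
on $\mathbb H^2$. Distinct values of $F_0$ differ by at least $2$. Suppose that we are given distinct values $n_i$ of $F_0$ and positive integer masses $\mu_i$. A *placement* chooses points $z_i\in\mathbb H^2$ with $F_0(z_i)=n_i$. Its *score* is
$$
\Phi=\sum_{i<j:\ |z_i-z_j|=1}\mu_i\mu_j .
$$
Let $\Phi^*$ be the largest score. Neighboring points with different values of $F_0$ lie in the same quadrant. Taking absolute values of the coordinates thus shows that $\Phi^*$ is attained in the positive quadrant.

**Lemma 5.** *Computing $\Phi^*$ is NP-hard when the numbers $2n_i$ and $\mu_i$ are given in unary. This remains true if no point of $\mathbb H^2$ with $F_0\in\{n_i\}$ has a coordinate $\pm\frac12$.*

The proof is in the Appendix. We now turn such an instance into a quantizer. Let $Z\ge2$ bound all $n_i$ and $\mu_i$. In this section, $O^*(\cdot)$ hides a fixed polynomial in $Z$. We take $m$ to be a sufficiently large fixed power of $Z$, and put
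$$
\delta=m^{-3/2},\qquad \omega=\pi/m,\qquad \lambda=2-2\cos\omega\ge4/m^2.
$$

On both graphs, $\lambda$ is the least positive eigenvalue of $\mathcal L$, and the next one is $2\lambda$. The eigenspace of $\lambda$ is spanned by $\cos\omega x$ and $\cos\omega y$, together with the corresponding sines on the torus. In this section, let $V$ be the sum of this eigenspace and the constants, and let
$$
Q(f)=\mathcal E(f)-\lambda\|f-\bar f\|^2 .
$$
Minimizing $\mathcal E$ over IAs is the same as minimizing $Q$. The form $Q$ vanishes on $V$, and
$$
\lambda\operatorname{dist}(f,V)^2\le Q(f)\le8\|f\|^2. \tag{7}
$$

Define $c(x)=2(1-\cos\omega x)/\omega^2$ and $F(x,y)=9c(x)+c(y)$. Then $F\in V$, and on $\Omega$,
$$
\tfrac4{\pi^2}F_0\le F\le F_0,\qquad F_0-F\le F_0^2/m^2. \tag{8}
$$
Fix any placement $(z_i^0)$ in the positive quadrant. Take as levels the values of $F$ on $\Omega$, with the value at $z_i^0$ raised by $\delta\mu_i$. Every IA then has the form
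$$
f=F\circ\sigma+\delta h,\qquad h=\sum_i\mu_i\mathbf 1_{\{z_i\}},\qquad z_i=\sigma^{-1}(z_i^0),
$$
where $\sigma$ is a permutation of $\Omega$.

Let $\mathcal W=\{F_0\le(\sqrt Z+3)^2\}\subset\Omega$. This set has $O^*(1)$ points. It contains all points with $F_0\in\{n_i\}$ and all their neighbors. Call $f$ *regular* if $F_0\circ\sigma=F_0$ on $\mathcal W$. In that case $\sigma$ permutes $\mathcal W$, and $(z_i)$ is a placement.

**Lemma 6.** *If $Q(f)=O^*(\delta^2)$, then $f$ is regular after an automorphism of the graph.*

*Proof.* Let $g$ be the projection of $f$ onto $V$. By (7), $|F\circ\sigma-g|\le\eta$ everywhere, where $m^{-2}\le\eta=O^*(m^{-1/2})$. The sorted values of $g$ and of $F$ therefore differ termwise by at most $\eta$.

After an automorphism,
$$
g=g_0+a\,c(x-\alpha)+b\,c(y-\beta),\qquad a\ge b\ge0.
$$
On the grid, $\alpha=\beta=0$. On the torus, $\alpha,\beta\in[0,\frac12]$. The maximum of $c(\cdot-\alpha)$ minus its minimum is $4/\omega^2-O(1)$. Comparing this difference for $g$ and $F$ gives $a+b=10+O(\eta)$.

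On the grid, the gap between the two smallest values is $2b+O(m^{-2})$ for $g$ and $2+O(m^{-2})$ for $F$. Hence $b=1+O(\eta)$.

On the torus, the four smallest values of $F$ coincide, and the fifth is larger by $2+O(m^{-2})$. Varying $y$ alone gives five values of $g$ within $7b$ of its minimum. So $b\ge1/4$. The second and third smallest values of $c(\cdot-\alpha)$ exceed its minimum by $2\alpha$ and $2-2\alpha$, up to $O(m^{-2})$, and likewise for $\beta$. Hence $g\ge\min g+1/5$ outside $\{\pm\frac12\}^2$.

The four smallest values of $g$ are within $2\eta$ of each other, so they must occupy these four points. This gives $2a\alpha+2b\beta=O(\eta)$, and so $\alpha,\beta=O(\eta)$. The fifth smallest value of $g$ is then $\min g+2b+O(\eta)$. Again $b=1+O(\eta)$.

In both cases $a=9+O(\eta)$, and comparison of the minima gives $g_0=O(\eta)$. Consequently $F(\sigma z)=F_0(z)+O^*(\eta)$ for $z\in\mathcal W$. The first part of (8) shows that $F_0(\sigma z)=O^*(1)$. The second then gives $|F_0(\sigma z)-F_0(z)|=O^*(\eta)<2$. So these two values are equal. ∎

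**Theorem 2.** *Minimizing $\mathcal E$ over all arrangements of $N$ given distinct integers is strongly NP-hard, both on square grids and on square tori. Moreover, there is an absolute constant $C$ with the following property. If the SNR, as a function of $N$, satisfies $0<p_e\le N^{-C}$, then under either decoder optimal IA is strongly NP-hard for one symbol of square $N$-QAM, and for two symbols of $\sqrt N$-PSK.*

*Proof.* Let $f$ be regular. Write $F\circ\sigma-F=e_1+e_2$, where $e_1$ is supported on $\mathcal W$ and $e_2$ on its complement. By (8), $\|e_1\|=O^*(m^{-2})$.

The function $e_2$ has sum zero, and both $h$ and $\mathcal Lh$ are supported on $\mathcal W$. So $h$ and $e_2$ are orthogonal for the form $Q$. Since $Q(f)=Q(f-F)$,
$$
\sqrt{Q(f)}=\sqrt{\delta^2Q(h)+Q(e_2)}+O^*(m^{-2}).
$$
By the last condition in Lemma 5, every $z_i$ has degree $4$, also on the grid. Therefore $Q(h)=4\sum\mu_i^2-2\Phi+O^*(m^{-2})$. As $m^{-2}/\delta=m^{-1/2}$, we obtain for large $m$
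$$
\delta^{-2}Q(f)\ge4\sum\mu_i^2-2\Phi-\tfrac14. \tag{9}
$$

Now take an optimal placement in the positive quadrant. Let $\sigma$ exchange each $z_i^0$ with the corresponding point of this placement and fix everything else. The resulting IA is regular with $e_2=0$. The same computation gives
$$
\delta^{-2}\min Q\le4\sum\mu_i^2-2\Phi^*+\tfrac14. \tag{10}
$$

Suppose that $Q(f)\le\min Q+\delta^2$. By (10) and Lemma 6, $f$ is regular after an automorphism. By (9) and (10), its score is at least $\Phi^*-3/4$. Scores are integers, so it equals $\Phi^*$. The score depends only on which raised levels are neighbors, so it can be read off from $f$.

The levels are $O(N)$, and $\delta^2\ge N^{-3/2}$. Lemmas 2 and 5 now prove the first assertion, with integer levels bounded by $B=N^{O(1)}$. For integer levels $\mathcal E$ is an integer. By (6), every optimal IA minimizes $\mathcal E$ once $p_e\le N^{-C}$ with $C$ large. ∎

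## V. Near-Optimal Index Assignment via an Approximate Rearrangement Inequality

We return to $\Omega=\mathbb Z_M^L$, with $M$ and the SNR fixed. In this section inner products and norms use the uniform probability measure. An ordering of $\Omega$ defines an IA for every quantizer, by handing out the levels in decreasing order.

Let $L\ge2r$. Sort the tails $(x_{r+1},\dots,x_L)$ by decreasing value of
$$
\sum_{\ell>r}\cos(2\pi x_\ell/M),
$$
breaking ties arbitrarily. Cut the sorted list into $M^r$ *groups* of equal size. A *cell* consists of the words with prescribed first $r$ symbols and with tail in a prescribed group. Fix any order within each cell. A *cell ordering* lists the $M^{2r}$ cells one after another. There are $(M^{2r})!$ cell orderings, whatever $L$ is.

We need two published results. For a function $g$ with Fourier coefficients $\hat g(\xi)$, let $\operatorname{Inf}_\ell^{\le d}(g)$ be the sum of $|\hat g(\xi)|^2$ over all $\xi$ with $\xi_\ell\ne0$ and $|\operatorname{supp}\xi|\le d$. Let $\Gamma_\rho(\mu,\nu)$ be the probability that two standard Gaussians with correlation $\rho$ lie in their upper tails of probabilities $\mu$ and $\nu$, respectively.

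*Gaussian comparison* [16, Theorem 3.1]. Let $K$ be a symmetric Markov matrix whose largest nontrivial eigenvalue modulus is $\rho<1$. For each $\eta>0$ there are $\tau>0$ and $d$, independent of $L$, such that
$$
\langle g,K^{\otimes L}g'\rangle\le\Gamma_\rho(\mathbb Eg,\mathbb Eg')+\eta \tag{11}
$$
whenever $g,g'$ take values in $[0,1]$ and all their influences $\operatorname{Inf}_\ell^{\le d}$ are less than $\tau$.

*Hypercontractivity* [17]. If $K$ is a symmetric Markov matrix with positive entries, there is $p\in(1,2)$ such that, for all $L$ and $g$,
$$
\|K^{\otimes L}g\|_2\le\|g\|_p. \tag{12}
$$

Both apply to our matrix $K$. By Lemma 1, the number $\rho$ in (11) is the eigenvalue of the cosine.

**Lemma 7.** *For each $\eta\in(0,1)$ there are $r$ and $L_0$ such that the following holds for $L\ge L_0$. For every ordering of $\Omega$ there is a cell ordering with*
$$
\langle\mathbf 1_A,T\mathbf 1_B\rangle\le\langle\mathbf 1_{A^\star},T\mathbf 1_{B^\star}\rangle+8\eta
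$$
*for all initial segments $A,B$ of the given ordering. Here $A^\star,B^\star$ are the initial segments of the cell ordering of the same sizes.*

*Proof.* Let $n\ge1/\eta$ be a power of $M$. Let $A_j$ consist of the first $jN/n$ words, $0\le j\le n$. Rounding the sizes of $A$ and $B$ down to multiples of $N/n$ decreases the left inner product by at most $2\eta$, and does not increase the right one. So it suffices to prove the inequality for the sets $A_j$ with error $6\eta$.

Take $\tau,d$ from (11). For a set $J$ of coordinates and $a\in\mathbb Z_M^J$, let $g_{j,a}$ be the restriction of $\mathbf 1_{A_j}$ to $x_J=a$. Call $a$ *bad* if $\operatorname{Inf}^{\le d}_\ell(g_{j,a})\ge\tau$ for some $j$ and some $\ell\notin J$.

We find a set $J$ of bounded size for which at most a fraction $\eta$ of the words $a$ are bad. Following the potential argument of [18], put
$$
\Psi(J)=\sum_{j=1}^n\sum_\xi|\hat{\mathbf 1}_{A_j}(\xi)|^2\,2^{-|\operatorname{supp}\xi\setminus J|}\in[0,n].
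$$
For $J'\supseteq J$, Parseval's identity in the coordinates $J$ gives
$$
\Psi(J')=\mathbb E_a\sum_j\sum_\xi|\hat g_{j,a}(\xi)|^2\,2^{-|\operatorname{supp}\xi\setminus J'|}.
$$
Start with $J=\emptyset$. While more than a fraction $\eta$ of the words are bad, add to $J$ one offending coordinate for each bad word. Each round adds at most $M^{|J|}$ coordinates and increases $\Psi$ by at least $\eta\tau2^{-d}$. So the process ends with $|J|$ bounded independently of $L$ and of the ordering.

Choose $r$ at least this bound, with $M^{-r}\le\eta$. Since $T$ is invariant under permutations of the coordinates, we may assume that $J\subseteq\{1,\dots,r\}$. Put $\mu_{j,a}=\mathbb Eg_{j,a}$. Let $a$ be uniform, and let $a'$ be obtained from $a$ through $K^{\otimes|J|}$. Neither is bad with probability at least $1-2\eta$. By (11),
$$
\langle\mathbf 1_{A_i},T\mathbf 1_{A_j}\rangle\le\mathbb E\,\Gamma_\rho(\mu_{i,a},\mu_{j,a'})+3\eta. \tag{13}
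$$

Let $B_j$ consist of the words $x$ whose tail lies in one of the first $\lfloor M^r\mu_{j,x_J}\rfloor$ groups. As $L\to\infty$, the normalized cosine sums at the input and output of $T$ converge jointly to Gaussians with correlation $\rho$. There are only finitely many group boundaries, and $\Gamma_\rho$ is 1-Lipschitz in each argument. So for $L\ge L_0$, uniformly over orderings,
$$
\langle\mathbf 1_{B_i},T\mathbf 1_{B_j}\rangle\ge\mathbb E\,\Gamma_\rho(\mu_{i,a},\mu_{j,a'})-2M^{-r}-\eta. \tag{14}
$$

The sets $B_j$ are nested unions of cells, and $|B_j|\le|A_j|$. Take a cell ordering in which they are all initial segments. Then $A_j^\star\supseteq B_j$. Since $T$ has nonnegative entries, (13) and (14) finish the proof. ∎

**Theorem 3.** *Fix $M\ge2$, a positive finite SNR, either decoder, and $\varepsilon>0$. There are $r$ and $L_0$ such that, for every $L\ge L_0$ and every maximum entropy scalar quantizer with $N=M^L$ levels, one of the $(M^{2r})!$ cell orderings has $D\le(1+\varepsilon)D^*$. For every $L$, an IA with this guarantee can be computed from $P$ and the levels in $O(N\log N)$ arithmetic operations. The implied constant depends on $M$, the SNR and $\varepsilon$.*

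*Proof.* Normalize the levels to mean $0$ and variance $1$, and put $S(f)=\langle f,Tf\rangle$. Then
$$
D(f)=c_0(1-S(f))\ge c_0(1-\rho).
$$

Let $f_b$ be $f$ clipped to $[-b,b]$. The function $f-f_b$ has $L^2$ norm at most $1$, and its support has measure at most $b^{-2}$. By (12) and Hölder's inequality, every IA satisfies
$$
|S(f)-S(f_b)|=|\langle f+f_b,T(f-f_b)\rangle|\le2b^{1-2/p}.
$$

Let $f$ be optimal. Apply Lemma 7 to its ordering, and let $f^\star$ be the IA of the resulting cell ordering. The function $f_b+b$ is a nonnegative combination of indicators of initial segments, with total coefficient at most $2b$. The function $f_b^\star+b$ is the same combination of the starred segments. Also $f_b$ and $f_b^\star$ have the same mean. Hence $S(f_b^\star)\ge S(f_b)-32b^2\eta$, and
$$
S(f^\star)\ge S(f)-4b^{1-2/p}-32b^2\eta .
$$
Choose $b$ and then $\eta$ so that the total loss is at most $\varepsilon(1-\rho)$. These choices do not depend on the quantizer, and they give $D(f^\star)\le(1+\varepsilon)D^*$.

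Sorting the levels and the tails takes $O(N\log N)$ operations. Each of the boundedly many candidates is evaluated by (1) in $O(NL)$ operations, applying $K$ to one coordinate at a time. For $L<L_0$ we use exhaustive search. ∎

## VI. Conclusion

For maximum entropy scalar quantizers and blocks over a fixed hard-decision $M$-PSK channel, including the BSC, optimal IA is strongly NP-hard. It has an approximation scheme with $O(N\log N)$ operations, and no fully polynomial one unless P = NP. For growing PSK constellations at high SNR, hardness begins with the second symbol, immediately beyond the case solved in [1]. One square QAM symbol is hard in the same regime.

The constants in Theorem 3 are too large for direct use, and reducing them would be worthwhile. Our results do not determine the exact optimum for equally spaced levels, or the complexity for two symbols at a fixed SNR.

## Appendix: Proof of Lemma 5

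We reduce from minimum vertex cover [19]. Let $G$ have $s\ge2$ vertices and edge set $E$. Here $O^*(\cdot)$ hides a fixed polynomial in $s$. We call each pair $(n_i,\mu_i)$ a *token*.

### A. Coordinates

All tokens will have values $9\nu/2$ with $\nu$ an integer. If $F_0(x,y)=9\nu/2$, then $9\mid(2y)^2$, so $y=3t$ with $t\in\mathbb H$. In particular $|y|\ne\frac12$, and two tokens can only be horizontal neighbors.

We work in the positive quadrant and put $u=t+x$, $v=t-x$. These are integers with $u+v$ odd and $u>|v|$. The condition $F_0=9\nu/2$ becomes $u^2+v^2=\nu$, and we call $\nu$ the *norm* of the point. Neighboring pairs have the form $(u,v)$, $(u+1,v-1)$. The line $x=\frac12$ is $u-v=1$.

Put $I=10^4s$, and label the vertices of $G$ by $I+4,I+8,\dots,I+4s$. Let $R_0$ be an odd integer of size a sufficiently large fixed power of $s$. We choose $R\in\{R_0,3R_0\}$ below. An integer triple $(i,a,b)$ with $i>0$ has a *positive copy* and a *negative copy*,
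$$
(u,v)=\big(R^2+a,\ \pm(iR+b)\big).
$$
Both have norm
$$
\nu(i,a,b)=R^4+(2a+i^2)R^2+2ibR+a^2+b^2. \tag{15}
$$

### B. The instance

For each vertex $i$ we use two kinds of triples, together called *sites*.

- The *wire* of $i$ consists of all $(i,a,b)$ with $|a|\le3sI$, $b\in\{1,2,3\}$ and $a\equiv b\pmod2$.
- The *ports* of $i$ are the triples $(i,a_{ij},0)$, where $a_{ij}=(j^2-i^2)/4$ and $j$ is either $i$ or a neighbor of $i$.

For fixed $i$, the numbers $a_{ij}$ are distinct multiples of $4$ with $|a_{ij}|<3sI-2$. Both copies of every site have $u+v$ odd and $u>|v|$. By (15), the ports $(i,a_{ij},0)$ and $(j,a_{ji},0)$ have the same norm. We call them *partners*.

Create one token for each distinct norm of a site. Port tokens have mass $1$. Put $H=2(|E|+s)+1$. Wire tokens have mass $H$, with the following exceptions. For each vertex $i$, the site $(i,1,1)$ has mass $2H$, and so does the site $(i,a_{ij}-1,1)$ for each neighbor $j$ of $i$. All these numbers are $s^{O(1)}$. The next claim shows that the masses are well defined.

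**Claim 1.** *Suppose that a site $(i,a,b)$ has the same norm as an integer triple $(k,\alpha,\beta)$ with $k>0$ and entries $O^*(1)$. Then the triple is this site or its partner.*

*Proof.* Since $R$ is large, we may compare coefficients in (15):
$$
2a+i^2=2\alpha+k^2,\qquad ib=k\beta,\qquad a^2+b^2=\alpha^2+\beta^2 .
$$
If $k=i$, the triples agree. Assume that $k\ne i$, so that $\alpha-a=(i^2-k^2)/2\ne0$. The last two equations give
$$
\alpha^2-a^2=-b^2(i^2-k^2)/k^2,\qquad\text{hence}\qquad\alpha+a=-2b^2/k^2 .
$$
If $b=0$, then $\beta=0$, $\alpha=-a$ and $k^2=i^2+4a$. This is the partner.

If $b\ne0$, integrality forces $k^2\le18$. Then $4a<k^2-i^2\le18-I^2$, which contradicts $|a|\le3sI$. ∎

**Claim 2.** *For at least one $R\in\{R_0,3R_0\}$, both of the following hold.*

- *No point with $u-v=1$ has the norm of a site.*
- *If two neighboring points both have norms of sites, then they are copies, with the same sign, of sites of the same vertex.*

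*Proof.* Let $(u,v)$ and $(u+1,v-1)$ have the norms $\nu$ and $\nu'$ of the sites $(i,a,b)$ and $(j,a',b')$. Then
$$
u-v=\tfrac12(\nu'-\nu)-1=\Delta R^2+kR+O^*(1),
$$
where
$$
\Delta=a'-a+\tfrac12(j^2-i^2),\qquad k=jb'-ib .
$$
Note that $|k-(b'-b)I|\le12s$. Since $0<u-v\le\sqrt{2\nu}=\sqrt2R^2+O^*(1)$, the integer $\Delta$ is $0$ or $1$. In both cases we use
$$
(u+v)^2=2\nu-(u-v)^2. \tag{16}
$$

Suppose that $\Delta=1$. Then $a'-a$ is odd, so $b'\ne b$ and $k\ne0$. Equation (16) gives $u+v=R^2-kR+O^*(1)$. Hence $u=R^2+O^*(1)$ and $v=-kR+O^*(1)$. The two points are therefore copies, with the same sign, of triples with first entry $|k|$ and with entries $O^*(1)$. By Claim 1, both triples are sites, as required.

Suppose that $\Delta=0$. Then $u-v=kR+O^*(1)$. A point with $u-v=1$ and the norm of a site also satisfies this relation, with $k=0$; for such a point we put $b'=b$. In either case, (15) and (16) give
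$$
4(u+v)=\sqrt2\,(4R^2+\xi)+O^*(1/R),\qquad \xi=4a+2i^2-k^2. \tag{17}
$$
The ratio $\xi/I^2$ is within $0.1$ of $2-(b'-b)^2\in\{2,1,-2,-7\}$. So $0.9I^2\le|\xi|\le7.1I^2$.

Assume that (17) occurs both for $R=R_0$ and for $R=3R_0$, with integers $\xi$ and $\xi'$, respectively. Put $n=9\xi-\xi'$. Then $n\ne0$ and $n=O^*(1)$. Multiplying the first relation by $9$ and subtracting the second shows that $n\sqrt2$ is within $O^*(1/R_0)$ of an integer. But $|2n^2-l^2|\ge1$ for every integer $l$, so this distance is at least $1/(4|n|)$. This is a contradiction for large $R_0$. Hence (17) never occurs for one of the two values of $R$. ∎

A suitable $R$ can be found in polynomial time by enumerating the lattice points of the relevant norms. The first part of Claim 2, together with $|y|\ne\frac12$, gives the last condition of Lemma 5.

### C. The optimal score

By Claim 2, a token that is not at a copy of a site contributes nothing. So we may assume that every token is at such a copy. Each wire token then chooses a sign. The token of the port $(i,0,0)$ also chooses a sign. The token of an edge $ij$ chooses one of its two ports and a sign.

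Among the sites of one vertex, the neighboring pairs are
$$
(a,b),\ (a+1,b-1)\quad\text{for positive copies},
$$
$$
(a,b),\ (a+1,b+1)\quad\text{for negative copies}.
$$

A wire is a chain of squares with corners $(a-1,2)$, $(a,1)$, $(a+1,2)$, $(a,3)$, one for each odd $a$ with $|a|<3sI$. Consecutive squares share a corner. In each square, two opposite sides can score only when their ends are positive, and the other two only when their ends are negative.

Only the corner $(a,1)$ can have a mass other than $H$. So the all-positive and all-negative choices give a square the same score. With any other choice at most one side scores, and the square loses at least $H^2$. Let $\Phi_0$ be the total score of the squares when none of them loses.

Each port token has at most one neighbor, so the ports contribute at most $2H(|E|+s)<H^2$ in total. In an optimal placement, therefore, every wire has a constant sign. Let $S$ be the set of vertices with positive wires. Given $S$, the port tokens can be optimized separately.

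- The token of $(i,0,0)$ earns $H$ if $i\in S$, and $2H$ otherwise.
- The token of an edge earns $2H$ if the edge meets $S$, and $H$ otherwise.

It follows that
$$
\Phi^*=\Phi_0+2H(|E|+s)-H\min_S\Big(|S|+\#\{\text{edges disjoint from }S\}\Big).
$$
The minimum equals the vertex cover number of $G$, since one endpoint of each uncovered edge can be added to $S$. Thus $\Phi^*$ determines the vertex cover number. ∎
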